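# A SHORT PROOF OF THE SUBSPACE DETECTION THRESHOLD IN QUANTIZED COMPRESSED SENSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fletcher, Rangan and Goyal stated a sharp threshold for identifying, from quantized random measurements, which of exponentially many subspaces contains a Gaussian signal. In their model the subspaces are independent and uniformly distributed, quantization acts as additive Gaussian noise, the dimensions grow proportionally, and the detector selects the subspace of largest energy. We prove both sides of the threshold with one linear change of variables, whose determinant gives the threshold directly. For the same model, we correct their formula for the distortion with a known subspace and prove the corrected formula without an eigenvalue distribution. Their logarithmic rate penalty follows when the sparsity is a fixed fraction, less than one, of the signal dimension.

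***Index Terms***— compressed sensing, change of measure, quantization, random subspaces, subspace detection

## 1. INTRODUCTION AND OVERVIEW

A sparse signal can be encoded by quantizing random linear measurements, with no knowledge of its subspace at the encoder. Fletcher, Rangan and Goyal [1] analyzed the cost of doing so. Their analysis rests on two statements:

(a) a formula for the distortion when the decoder knows the subspace; and

(b) a critical sampling ratio at which detection among independent random subspaces changes from success to failure.

The main subject of this paper is (b), which is Theorem 2 both in [1] and here. Sections 5.1 and 5.2 prove it in full and do not use Section 4. Statement (a) is incorrect as printed, so Section 4 proves a corrected version. Section 5.3 combines the two to obtain the rate penalty.

Both proofs are omitted in [1], and we know of no published proof of (b). For its method, [1] refers to [2], where approximate error probabilities and a critical signal-to-noise ratio are derived for signals made of one dictionary element. The threshold expression reappears in [3] as a necessary condition for support recovery. Non-matching upper and lower bounds for a related classification problem are given in [4].

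The difficulty in (b) is to find the exact exponential order of the probability that a wrong subspace fits the data. The shortest routes we know through existing results are the following. One identifies a Beta law, bounds the incomplete Beta function from both sides (see [5]), and applies Stirling's formula. The other invokes Cramér's theorem and computes a Legendre transform. Here a single substitution in a Gaussian integral writes the probability as a determinant times a subexponential factor. This gives both bounds at once, already in the form of the threshold. It needs no special function, large deviation theorem or optimization. The only limit theorems used are the law of large numbers and the central limit theorem.

The underlying ideas are classical, and our contribution is the short argument built from them. Conditioning on the received vector is Shannon's random coding argument [6]. The substitution is an instance of Cramér's change of measure, kept as an identity in the manner of Bahadur and Ranga Rao [7]. The upper bound it yields is known; see [8] and [5, eq. (2)]. For (a), the relevant limiting spectrum is Wachter's [9]. We bypass it with a leave-one-out argument of the kind used for linear receivers in [10, 11].

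## 2. NOTATION AND PRELIMINARIES

### 2.1. Signal Model

A prime denotes transposition. Let $V_1,\dots,V_J\in\mathbb R^{L\times K}$ have orthonormal columns, and let $S_j$ be the range of $V_j$.

**Assumption 1** *The signal is $x=V_\theta w$, where $\theta$ is uniform on $\{1,\dots,J\}$ and $w\sim\mathcal N(0,I_K)$. The index $\theta$, the vector $w$ and the family $(V_j)$ are independent.*

The subspace rate is $R_V=K^{-1}\log_2J$.

### 2.2. The Adaptive Baseline

An encoder that knows the subspaces and has $RK$ bits can spend $R_VK$ of them on $\theta$ and the rest on $w$. As in [1], the benchmark is therefore

$$D_{adapt}(R)=2^{-2(R-R_V)},\qquad R>R_V .$$

## 3. QUANTIZED RANDOM MEASUREMENTS

### 3.1. Encoder and Decoder

Let $K\le N\le L$, and put $\alpha=K/N$ and $\kappa=K/L$. The system of [1] has four stages.

- *Measurement:* $z=\Phi x$, where $\Phi\in\mathbb R^{N\times L}$ is uniform subject to $\Phi\Phi'=I_N$ and independent of everything in Assumption 1. Thus $\mathbf E\|z\|^2=\kappa N$.

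- *Quantization:* for a relative error $\beta\in(0,1)$ and independent noise $v\sim\mathcal N(0,I_N)$,
$$y=(1-\beta)z+\sigma v,\qquad \sigma^2=\beta(1-\beta)\kappa. \tag{1}$$
Either $\beta$ is a given constant, or $\beta=2^{-2\alpha R}$ for a given rate $R>0$.

- *Detection:* with $P_j$ the orthogonal projection onto $\Phi S_j$,
$$\hat\theta=\operatorname{argmax}_j\|P_jy\|. \tag{2}$$
Ties go to the smallest index.

- *Estimation:* $\hat x=\hat x_{\hat\theta}$, where $\hat x_j$ is the conditional mean of $x$ given $y$, $\Phi$, $V_j$ and $\theta=j$.

In [1] the noise variance is written $\beta(1-\beta)$, which presumes that the components of $z$ have unit variance. The factor $\kappa$ in (1) is forced by the definition $\beta=\mathbf E\|y-z\|^2/\mathbf E\|z\|^2$ used there.

### 3.2. Asymptotic Regime

We let $K\to\infty$ while $\alpha$, $\kappa$ and $R_V$ are constant or converge to finite limits, with $\kappa>0$ in the limit. The same letters denote the limits. The endpoint $\alpha=1$ means $K=N$, and $\kappa=1$ means $K=L$. Limits of random variables are in probability. The quantities of interest are

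$$P_{err}=\lim\Pr(\hat\theta\ne\theta),\qquad D_{CS}=\lim\tfrac1K\mathbf E\|x-\hat x\|^2 .$$

## 4. ANALYSIS FOR A KNOWN SUBSPACE

**Theorem 1** *Consider the system of Section 3 under Assumption 1 with $J=1$. Put $A=(1-\alpha)/\alpha$ and $B=\beta/(1-\beta)$. Then $D_{CS}$ is the unique positive root $D$ of*

$$D(A+D)=B(1-D)(1-\kappa+\kappa D). \tag{3}$$

*Proof.* Let $V=V_1$, $c=1/(B\kappa)$ and $W=I+c\Phi'\Phi$. By (1), $y/\sigma=\sqrt c\,\Phi Vw+v$, so the posterior covariance of $w$ is $G=(V'WV)^{-1}$, with $0\prec G\preceq I$. The distortion is $\mathbf E\,m$, where $m=\operatorname{tr}G/K$. If $\kappa=1$, then $G=\beta I$, in agreement with (3). Assume now that $\kappa<1$. By rotation invariance we may fix $\Phi$ and take $V$ uniform.

Split off the last column, $V=[U\;u]$, and set

$$G_0=(U'WU)^{-1},\qquad S=W-WUG_0U'W .$$

Then $SU=0$ and $0\preceq S\preceq W$. Block inversion gives

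$$1/G_{KK}=u'Su,\qquad \operatorname{tr}G-\operatorname{tr}G_0=(G^2)_{KK}/G_{KK}\in[0,1].$$

Since $\Phi'\Phi$ is a projection, $W^2=(2+c)W-(1+c)I$. Hence

$$\operatorname{tr}S=L+cN-(2+c)K+(1+c)Km+O(1). \tag{4}$$

Given $U$, write $u=g/\|g\|$, where $g$ is standard Gaussian on the orthogonal complement of the range of $U$. This space has dimension $n=L-K+1$. The form $g'Sg$ has mean $\operatorname{tr}S$ and variance at most $2n(1+c)^2$, and $\|g\|^2/n\to1$. By Chebyshev's inequality and (4),

$$\frac1{G_{KK}}-f(m)\to0,\qquad f(t)=\frac{1+c\kappa/\alpha-(2+c)\kappa+(1+c)\kappa t}{1-\kappa}.$$

Multiplying by $G_{KK}$ and using bounded convergence gives $\mathbf E|1-G_{KK}f(m)|\to0$. Permuting the columns of $V$ preserves its law and the value of $m$, so this expectation is the same for every diagonal entry of $G$. Averaging the entries yields

$$\mathbf E|1-mf(m)|\to0.$$

The quadratic $tf(t)-1$ has leading coefficient $\lambda>0$ and equals $-1$ at zero. It therefore factors as $(t-D)(\lambda t+1/D)$, where $D$ is its only positive root. Thus $\mathbf E|m-D|\le D\,\mathbf E|1-mf(m)|\to0$. Finally, $Df(D)=1$ rearranges to (3). ∎

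Two observations relate this to [1].

- Theorem 1 of [1] gives instead the positive root of $D(A+D)=B$. That cannot be the distortion: it tends to infinity as $\beta\to1$, whereas the distortion is at most 1. By (3), it is a strict upper bound.

- As $\kappa\to0$, the root of (3) tends to the formula of [1] with $A+B$ in place of $A$.

## 5. ANALYSIS FOR MANY RANDOM SUBSPACES

### 5.1. The Fit of an Independent Subspace

**Assumption 2** *The matrices $V_1,\dots,V_J$ are independent, and each is uniform subject to $V_j'V_j=I_K$.*

The threshold is expressed through

$$C(\alpha,b)=-\tfrac12\log_2b-\tfrac\alpha2\log_2\Big(1+\frac{1-b}{\alpha b}\Big). \tag{5}$$

For $\alpha<1$ and an orthogonal projection $P$ of rank $K$ in $\mathbb R^N$, define the normalized residual and its distribution function by

$$r_P(u)=\frac{\|u-Pu\|^2}{(1-\alpha)\|u\|^2},\qquad F(b)=\Pr\big(r_P(g)\le b\big),$$

where $g\sim\mathcal N(0,I_N)$. The function $F$ is continuous and does not depend on $P$.

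**Lemma 1** *If $0<\alpha<1$, then uniformly in $b\in(0,1)$,*

$$\log_2F(b)=-NC(\alpha,b)+O(\sqrt N).$$

*Proof.* Let $M$ scale the range of $P$ by $\sqrt{b+(1-b)/\alpha}$ and its orthogonal complement by $\sqrt b$. Then $\det M=2^{-NC(\alpha,b)}$. With $X=\|Pg\|^2/\alpha-\|g\|^2$, we have

$$\|Mg\|^2=\|g\|^2+(1-b)X,\qquad \|(I-P)Mg\|^2=b\big[(1-\alpha)\|g\|^2-\alpha X\big].$$

So $r_P(Mg)\le b$ reads $-\alpha X\le(1-\alpha)(1-b)X$, that is, $X\ge0$. Substituting $u=Mg$ in the integral $F(b)=(2\pi)^{-N/2}\int_{r_P(u)\le b}e^{-\|u\|^2/2}\,du$ gives

$$F(b)=2^{-NC(\alpha,b)}\;\mathbf E\big[e^{-(1-b)X/2}\,\mathbf 1_{X\ge0}\big]. \tag{6}$$

The expectation lies between $e^{-\sqrt N/2}\Pr(0\le X\le\sqrt N)$ and $1$. Now $X=\frac{1-\alpha}{\alpha}\|Pg\|^2-\|g-Pg\|^2$ has mean zero, and its two terms are independent scaled sums of squared Gaussians. By the central limit theorem, $X/\sqrt N$ converges in law to $\mathcal N(0,2(1-\alpha)/\alpha)$. Hence $\Pr(0\le X\le\sqrt N)$ has a positive limit. ∎

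### 5.2. The Detection Threshold

**Theorem 2** *Consider the system of Section 3 under Assumptions 1 and 2. Let $\alpha^{crit}$ be the supremum of the $\alpha\in(0,1]$ with $\alpha R_V\le C(\alpha,\beta)$, or zero if there are none. Then*

$$P_{err}=\begin{cases}0,&\alpha<\alpha^{crit};\\ 1,&\alpha>\alpha^{crit}.\end{cases}$$

*Proof.* It suffices to show that $P_{err}=0$ when $\alpha R_V<C(\alpha,\beta)$ and that $P_{err}=1$ when $\alpha R_V>C(\alpha,\beta)$. Indeed, for constant $\beta$, the function $C$ strictly decreases in $\alpha$, because $\alpha\log_2(1+\gamma/\alpha)$ strictly increases for $\gamma>0$. For $\beta=2^{-2\alpha R}$, the ratio $C/\alpha=R-\frac12\log_2\big(1+(4^{\alpha R}-1)/\alpha\big)$ strictly decreases, by convexity of $4^{\alpha R}$.

If $\alpha=1$, then $C=0$, all subspaces tie, and the success probability is $1/J$, as required. Let $\alpha<1$. The detector (2) minimizes $r_j=r_{P_j}(y)$.

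*The true subspace.* The ratio $\|z\|^2/\|w\|^2$ has the law of $\sum_{i\le N}g_i^2/\sum_{i\le L}g_i^2$ for independent standard Gaussians $g_i$. The law of large numbers thus gives $\|z\|^2/N\to\kappa$. Given $z$, the variable $z'v/N$ is centered with variance $\|z\|^2/N^2\to0$. Since $P_\theta z=z$, it follows that

$$\frac{\|y\|^2}N\to(1-\beta)^2\kappa+\sigma^2=(1-\beta)\kappa,\qquad \frac{\|y-P_\theta y\|^2}{N-K}=\frac{\sigma^2\|v-P_\theta v\|^2}{N-K}\to\beta(1-\beta)\kappa .$$

Therefore $r_\theta\to\beta$.

*The wrong subspaces.* Condition on $\theta,\Phi,V_\theta,w,v$, which fixes $y$ and $r_\theta$. Each other $S_j$ is distributed as the span of $K$ independent standard Gaussian vectors, and $\Phi$ maps these to standard Gaussian vectors in $\mathbb R^N$. So the $\Phi S_j$, $j\ne\theta$, are independent uniform $K$-dimensional subspaces. Rotating a subspace has the same effect on the residual as rotating $y$ in the opposite direction. The corresponding $r_j$ are thus independent with distribution function $F$, and

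$$\Pr(\hat\theta=\theta)=\mathbf E\big[(1-F(r_\theta))^{J-1}\big]. \tag{7}$$

*Comparison.* By Lemma 1 and $r_\theta\to\beta$,

$$\tfrac1N\log_2\big(JF(r_\theta)\big)\to\alpha R_V-C(\alpha,\beta).$$

So $JF(r_\theta)$ tends to $0$ if this limit is negative and to $\infty$ if it is positive. Since $1-Jp\le(1-p)^{J-1}\le e^{1-Jp}$ for $p\in[0,1]$, bounded convergence shows that (7) tends to $1$ in the first case and to $0$ in the second. ∎

The inequality defining $\alpha^{crit}$ is inequality (17) of [1]. As there, nothing is asserted at $\alpha=\alpha^{crit}$.

### 5.3. Distortion and Rate Penalty

**Corollary 1** *Consider the setting of Theorem 2.*

*(a) If $\alpha<\alpha^{crit}$, then $D_{CS}$ is the positive root $D$ of (3).*

*(b) Fix $\kappa\in(0,1)$ and $R_V\ge0$, and let $\beta=2^{-2\alpha R}$. Let $D^{min}_{CS}(R)$ be the infimum of $D_{CS}$ over $\kappa\le\alpha<\alpha^{crit}$. As $R\to\infty$,*

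$$D^{min}_{CS}(R)\sim(1-\kappa)\frac Ra\,2^{-2(R-a)},\qquad a=\max\Big\{R_V,\frac1{2\ln2}\Big\}. \tag{8}$$

*Proof.* (a) With $H_j=\sqrt c\,\Phi V_j$ and $c$ as in Section 4,

$$\hat x_j=V_j(I+H_j'H_j)^{-1}H_j'y/\sigma.$$

Since $t/(1+t^2)\le1/2$, we have $\|\hat x_j\|\le\|y\|/(2\sigma)$ for every $j$. Both $\|x-\hat x\|^2$ and $\|x-\hat x_\theta\|^2$ are therefore at most a constant times $\|w\|^2+\|v\|^2$, whose second moment is $O(K^2)$. The two errors agree unless $\hat\theta\ne\theta$. By Cauchy–Schwarz and Theorem 2, their means differ by $o(K)$. Theorem 1 applies to $\hat x_\theta$ and gives the claim.

(b) Write $\alpha=1-s/R$, so that $\beta=4^{s-R}$ and $A=s/(\alpha R)$. The condition $\alpha R_V<C(\alpha,\beta)$ becomes

$$s>R_V+\tfrac12\log_2\big(1+(1-\beta)A\big).$$

It requires $s>R_V$, and every fixed $s>R_V$ satisfies it for large $R$.

On $\alpha\ge\kappa$, both $\beta$ and $D\le\sqrt B$ tend to zero uniformly. Thus (3) gives, uniformly,

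$$D(A+D)\sim(1-\kappa)4^{s-R}. \tag{9}$$

For $s$ in a compact subset of $(0,\infty)$, we have $A\sim s/R$, while $D$ is exponentially small. Uniformly on such a set,

$$D\sim(1-\kappa)R\,4^{-R}\cdot4^s/s. \tag{10}$$

In particular, $D^{min}_{CS}=O(R4^{-R})$. Conversely, if $s=s(R)$ achieves $D=O(R4^{-R})$, then (9) and $A\le s/(\kappa R)$ give $4^s=O(s)+o(1)$. This confines $s$ to a compact subset of $(0,\infty)$ for large $R$, so (10) governs the infimum. Finally, $\inf_{s>R_V}4^s/s=4^a/a$. ∎

We close with two comments.

- Formula (8) agrees to leading order with formula (20) of [1], apart from the factor $1-\kappa$ that comes from the correction in Theorem 1.

- By (8), $D^{min}_{CS}(R)=D_{adapt}\big(R-\tfrac12\log_2R+O(1)\big)$. Under the assumptions of Corollary 1(b), this is the additive logarithmic rate penalty announced in [1].
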